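# Privacy Amplification by Iteration for ADMM Needs an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gradient variant of private ADMM, each user masks only the primal variable. Chan, Xie and Zhao showed that $T$ iterations nevertheless reduce the privacy loss of the first user by a factor of order $T$, as in noisy stochastic gradient descent (SGD). Their proof spends the noise of two consecutive iterations at a time, and assumes that every user adds its noise. We determine how far this assumption can be relaxed.

Suppose that only some iterations add noise. For SGD, the amplification factor is the number of noisy iterations. For ADMM, we prove that the worst-case factor is asymptotically the number of noisy iterations *up to the last two consecutive ones*. All later noise is useless. In particular, if $k$ of the $T$ users omit their noise, the factor is $T-k$ for SGD but $\max\{1,T-2k\}$ for ADMM.

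When every second user omits its noise, there is no amplification at all, even for strongly convex objectives. The lower bound holds for every penalty parameter and every constraint matrix of full row rank with $\Omega(\log T)$ rows. We show that this dimension is necessary in general, and that exponentially small output noise restores amplification.

## 1 Introduction

The *alternating direction method of multipliers* (ADMM) minimizes $f(x)+g(y)$ subject to $Ax+By=c$, with the help of a dual variable $\lambda$. In its stochastic gradient variant [OHTG13], iteration $t$ makes one gradient query to the private loss $f_t$ of user $t$. That user obtains *local privacy* by adding Gaussian noise to $x$. The variables $y$ and $\lambda$ receive no noise.

*Privacy amplification by iteration* [FMTT18] says that an early user is also protected by the noise of later users, provided that only the final variables are released. Chan, Xie and Zhao [CXZ24] established this for gradient ADMM. The loss of the first user decays like $1/T$ for convex objectives, and exponentially for strongly convex ones. Since one noisy iteration leaves $\lambda$ exposed, they group the iterations into consecutive pairs.

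They list the honesty of later users as a limitation shared with the analysis of SGD. For SGD, however, this limitation is mild. If only the iterations in a set $H$ add noise, the loss still shrinks by the factor $|H|$, wherever those iterations are located [FMTT18, Section 3]. We call the other iterations *silent*. An iteration may be silent because its user is dishonest, or because it processes public data and needs no local privacy. We ask whether the guarantee for ADMM can be made equally robust.

**Our Contribution.** It cannot, and the use of *consecutive* noisy iterations in [CXZ24] is necessary. We find the worst-case loss for every set $H$, including its leading constant. The proof has two parts.

- *A memory that survives isolated noise.* A silent iteration can reshape the preceding Gaussian noise so that its density has fine ripples. The dual variable then shows up as the phase of the ripples, however large the noise is. Each coordinate retains only a weak trace of a secret, but a convex regularizer can restore the trace by a majority vote among $O(\log T)$ coordinates.

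- *Using isolated noise before a pair.* One ADMM iteration strictly dissipates the part of a difference that the noise cannot reach. Hence every noisy iteration helps to bring two runs close together. Only one consecutive pair is needed, to merge them exactly.

**Our Informal Statements.** Let $\epsilon_{\rm loc}$ be the local privacy loss of the first user. Let $h^*$ count the noisy iterations up to and including the last consecutive pair, with $h^*=1$ if there is no such pair. For fixed penalty and step size, the worst-case losses have the following leading terms, relative to local privacy.

| Noisy iterations | SGD | Gradient ADMM |
|---|---|---|
| a set $H$ | $1/\lvert H\rvert$ | $1/h^*$ |
| all but $k$, in the worst positions | $1/(T-k)$ | $1/\max\{1,T-2k\}$ |
| every second one | $2/T$ | $1$ |

The formal statements are Theorem 4.1 and Corollary 4.2. The last entry remains valid under strong convexity (Theorem 7.1).

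**Limitations.** The lower bound concerns the worst case over losses and regularizers, which is the class covered by [CXZ24]. Like that work, we treat the output as a real vector. The secret is stored in low-order digits of the output, and Theorem 8.2 shows that this is unavoidable. We have not optimized the constant in the dimension $O(\log T)$, which is large.

**Paper Organization.** Section 2 discusses related work, and Section 3 fixes the model. Section 4 states the main result, whose two halves are proved in Sections 5 and 6. Section 7 treats strong convexity. Section 8 examines the dimension and the precision that the lower bound needs.

## 2 More Related Work

*Amplification by Iteration.* Shifting the noise of one run so that it meets another goes back, in privacy, to [FMTT18]. It was recast through couplings in [BBGG19] and refined in [AT22, BSA24]. These works add noise to the whole state. Shifts for degenerate noise that acts at all times are used in [ACZ25] for the underdamped Langevin diffusion.

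*Private ADMM.* Cyffers et al. [CBB23] analyze the proximal variant, which passes a single masked variable between iterations. The closest work to ours is [CXZ24]. We use their customized norm, and Lemma 5.3 is their two-iteration argument written with shifts. Lemma 5.1 strengthens their non-expansion lemma, using the Douglas–Rachford view of ADMM [EB92].

*Failures of Amplification.* Annamalai [Ann24] and Steinke et al. [SNG+24] construct non-convex losses or pathological regularizers for which the last iterate of noisy SGD records its history. Our iterations are convex and non-expansive, so they cannot protect a secret by magnifying it.

*Sources of the Construction.* Example 4.3 is an instance of the loss of controllability under periodic sampling [KHN63]. Encoding data in a position modulo a fine grid is familiar from watermarking [CW01]. Refreshing a noisy memory by majority is due to von Neumann [vN56], and our vote uses a mean-field cosine potential like that of Kuramoto [Kur75].

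## 3 Preliminaries

### 3.1 ADMM with Silent Iterations

Fix a penalty $\beta>0$, a step size $\eta>0$, numbers $\sigma,\Delta>0$, and a matrix $A\in\mathbb R^{m\times n}$ of rank $m$. The normal form assumed in [CXZ24, Remark 3.4] has this rank. Fix $T\ge2$ and a set $H\subseteq[T]$ with $1\in H$.

An *instance* consists of $B$, $c$, a convex function $g$, a starting point $(x_0,\lambda_0)$, and convex $\frac1\eta$-smooth losses $f_1,f_1',f_2,\dots,f_T$. We require $\|\nabla f_1(x)-\nabla f_1'(x)\|\le\Delta$ for all $x$. Iteration $t$ computes

$$
\begin{aligned}
y_{t-1}&\in\arg\min_y\ g(y)+\tfrac\beta2\|Ax_{t-1}+By-c-\lambda_{t-1}/\beta\|^2,\\
\lambda_t&=\lambda_{t-1}-\beta(Ax_{t-1}+By_{t-1}-c),\\
x_t&=(I+\beta\eta A^\top A)^{-1}\big\{x_{t-1}-\eta\nabla f_t(x_{t-1})-\eta A^\top(\beta(By_{t-1}-c)-\lambda_t)\big\}+N_t .
\end{aligned}\tag{1}
$$

The minimum is assumed to be attained. For $t\in H$, the vectors $N_t\sim\mathcal N(0,\sigma^2I)$ are independent. For $t\notin H$, we have $N_t=0$. The case $H=[T]$ is the algorithm of [CXZ24].

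The first *scenario* uses $f_1$, and the second uses $f_1'$. The adversary sees only the *output* $(x_T,\lambda_T)$.

**Change of Variables.** Put

$$K=\sqrt{\beta\eta}\,A,\qquad M=I+K^\top K,\qquad p_t=-\sqrt{\eta/\beta}\,\lambda_t,\qquad \varphi_t(x)=x-\eta\nabla f_t(x).$$

For $u\in\mathbb R^m$, let $y$ minimize $\eta g(y)+\frac12\|u+\sqrt{\beta\eta}(By-c)\|^2$, and set $J(u)=u+\sqrt{\beta\eta}(By-c)$. Then (1) becomes

$$
p_t=J(u_{t-1}),\qquad x_t=M^{-1}\big(\varphi_t(x_{t-1})+K^\top(u_{t-1}-2p_t)\big)+N_t,\qquad u_t=p_t+Kx_t. \tag{2}
$$

The *state* $z_t=(x_t,u_t)$ is in linear bijection with $(x_t,\lambda_t)$. Its Euclidean norm is the customized norm of [CXZ24].

Optimality of $y$ gives $-\sqrt{\beta\eta}\,B^\top J(u)\in\eta\,\partial g(y)$. Monotonicity of $\partial g$ therefore yields

$$\big\langle J(u)-J(u'),\ (u-J(u))-(u'-J(u'))\big\rangle\ge0. \tag{3}$$

Hence $J$ and $\mathrm{id}-J$ are monotone and 1-Lipschitz. So is $\varphi_t$, because $f_t$ is convex and $\frac1\eta$-smooth.

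**Notation.** Let $\rho>0$ and $\bar\rho$ be the smallest and largest eigenvalues of $KK^\top$. Let $\omega$ be the smallest eigenvalue of $M$. Thus $\omega=1$ if $m<n$, and $\omega=1+\rho$ if $m=n$. Put $D=2+2/\rho$, and note that $(1+1/D)^2\le1+\rho$.

### 3.2 Privacy Background

Let $\mathsf D_\alpha$ be the Rényi divergence. As in [CXZ24], we measure privacy by the zero-concentrated divergence $\mathsf D^z=\sup_{\alpha>1}\mathsf D_\alpha/\alpha$ [BS16]. It satisfies data processing, and it is at least the Kullback–Leibler divergence $\mathsf{KL}$. We write $\mathsf{TV}$ for total variation distance.

**Fact 3.1 (Adaptive Shifts).** *Let $N_i\sim\mathcal N(0,\sigma_i^2I)$ be finitely many independent vectors. Let $s_i$ be a measurable function of $N_1,\dots,N_{i-1}$ with $\|s_i\|\le a_i$, where $a_i$ is a constant. Then*

$$\mathsf D^z\big((N_i+s_i)_i\,\|\,(N_i)_i\big)\le\sum_i \frac{a_i^2}{2\sigma_i^2}.$$

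Indeed, $s_i$ can be computed recursively from the earlier shifted vectors. So the Gaussian formula and adaptive composition [BS16] apply.

Let $\epsilon(H)$ be the supremum, over all instances, of the $\mathsf D^z$-divergence between the two outputs. After one iteration, the dual variables agree and the means of $x_1$ differ by at most $\eta\Delta/\omega$. This distance is attained, so the worst-case local loss is

$$\epsilon_{\rm loc}=\frac{\eta^2\Delta^2}{2\sigma^2\omega^2}.$$

By data processing, $\epsilon(H)\le\epsilon_{\rm loc}$.

## 4 Amplification by Iteration with Silent Users

Let $t^*$ be the largest $t$ with $\{t-1,t\}\subseteq H$, and let $t^*=1$ if there is none. Put $h^*=|H\cap[t^*]|$.

**Theorem 4.1 (Noise after the Last Pair Is Useless).**

*(a) In every dimension,*

$$\epsilon(H)\le\epsilon_{\rm loc}\cdot\min\Big\{1,\ \frac1{h^*}+\frac{D^3}{(h^*)^2}\Big\}.$$

*(b) For every $\iota\in(0,1)$ there is a constant $C$, depending only on $\iota$, $\epsilon_{\rm loc}$ and $\bar\rho$, such that $m\ge C\log T$ implies*

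$$\epsilon(H)\ge(1-\iota)\,\frac{\epsilon_{\rm loc}}{h^*}.$$

*The lower bound holds already for $\mathsf{KL}$, on an instance with $B=-I$ and $c=0$.*

**Corollary 4.2 (Honest Majority).** *Suppose that at most $k$ of the users $2,\dots,T$ are silent. The maximum of $\epsilon(H)$ over their positions satisfies both bounds of Theorem 4.1, with $h^*$ replaced by $\max\{1,T-2k\}$.*

*Proof.* Each noisy iteration after $t^*$ directly follows a silent one, so there are at most $k$ of them. Hence $h^*\ge(T-k)-k$.

If $T-2k\ge2$, equality holds when the silent iterations are $T-2k+1,T-2k+3,\dots,T-1$. Otherwise $k\ge\lfloor T/2\rfloor$, and silencing all even iterations gives $h^*=1$. ∎

### 4.1 Technical Challenges for the Lower Bound

For special parameters, a silent iteration cancels the preceding noise exactly.

**Example 4.3 (One-Dimensional Ridge Regression).** Take

$$A=1,\quad B=-1,\quad c=0,\quad \eta=1,\quad \beta=\tfrac13,\quad g(y)=\tfrac{y^2}{18},\quad x_0=\lambda_0=0.$$

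In this example only, the losses are $\frac14$-strongly convex and $\frac32$-smooth. For these values, the exponential amplification theorem of [CXZ24, Section 7] allows every $\eta\in[0.95,1.14]$.

Let $H$ be the odd iterations. The updates (1) read

$$\lambda_t=\tfrac14\lambda_{t-1}-\tfrac1{12}x_{t-1},\qquad x_t=\tfrac34\big(\varphi_t(x_{t-1})+\tfrac16x_{t-1}-\tfrac12\lambda_{t-1}\big)+N_t .$$

For even $t$, they give

$$\lambda_{t+1}=\tfrac3{32}\lambda_{t-1}-\tfrac1{16}\big(\varphi_t(x_{t-1})+\tfrac12x_{t-1}\big).$$

Choose $f_2(x)=x^2/8$, and $f_t(x)=3x^2/4$ for even $t\ge4$. Whatever the odd users hold, for every odd $T\ge3$ we get

$$\lambda_T=-\tfrac5{64}\big(\tfrac3{32}\big)^{(T-3)/2}x_1 .$$

Thus the output determines the first user's message $x_1$.

This cancellation uses a gradient step $\varphi_t$ of negative slope, which $\frac1\eta$-smoothness rules out. In fact, for $A=I$ and $\frac1\eta$-smooth losses, alternating noise does hide the first user in every fixed dimension (Theorem 8.1). So the general lower bound must carry information through noise that it cannot cancel.

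## 5 Achieving Amplification from Isolated Noise

This section proves Theorem 4.1(a).

### 5.1 Achieving Dissipation Outside the Noise Subspace

Noise moves the state within the subspace $V=\{(s,Ks):s\in\mathbb R^n\}$. Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Explicitly, $P(x,u)=(s,Ks)$ with $s=M^{-1}(x+K^\top u)$.

**Lemma 5.1 (Dissipation).** *Apply the same iteration, without noise, to two states $z$ and $z'$. The difference $w$ of the results satisfies*

$$\|Pw\|^2+(1+\rho)\|Qw\|^2\le\|z-z'\|^2 .$$

*Proof.* By (2), the iteration maps $(x,u)$ to

$$P\big(\varphi_t(x),u-2J(u)\big)+\big(0,J(u)\big)=P\big(\varphi_t(x),u-J(u)\big)+Q\big(0,J(u)\big).$$

Write $\mathfrak d$ for differences between the two runs. Then $\|Pw\|^2\le\|\mathfrak dx\|^2+\|\mathfrak du-\mathfrak dJ\|^2$. Since $I-KM^{-1}K^\top=(I+KK^\top)^{-1}$, we also have

$$\|Qw\|^2=\langle\mathfrak dJ,(I+KK^\top)^{-1}\mathfrak dJ\rangle\le\frac{\|\mathfrak dJ\|^2}{1+\rho}.$$

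Finally, (3) gives $\|\mathfrak du-\mathfrak dJ\|^2+\|\mathfrak dJ\|^2\le\|\mathfrak du\|^2$. ∎

### 5.2 Shrinking and Merging Two Runs

Run the first scenario with noise $N_t$, and the second with noise $N_t+s_t$. The shift $s_t$ depends only on earlier noise, and it vanishes for $t\notin H$. We call $\omega\|s_t\|^2$ its *cost*.

Let $w$ be the second state minus the first, just before the noise of iteration $t$ is added. We say that iteration $t$ has *radius* $R$ if, surely,

$$\|Pw\|^2+(1+\rho)\|Qw\|^2\le R^2.$$

By Lemma 5.1, if the states end an iteration within distance $R$, then the next iteration has radius $R$. In particular, silent iterations preserve the radius.

In iteration 1, we have $w=P\big(\eta\nabla f_1(x_0)-\eta\nabla f_1'(x_0),\,0\big)$. So iteration 1 has radius $R_0=\eta\Delta/\sqrt\omega$.

**Lemma 5.2 (Shrinking).** *Suppose that a noisy iteration has radius $R>0$, and let $\frac D{D+1}R\le R'\le R$. A shift of cost at most $(R-R')^2$ brings the states within distance $R'$.*

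*Consequently, any $L$ noisy iterations reduce the radius from $R$ to $\frac{DR}{L+D}$, at a cost of at most $\frac{R^2}{(L+D)^2}$ each.*

*Proof.* Choose $s$ with $(s,Ks)=-(1-R'/R)Pw$. Its cost is at most $\langle s,Ms\rangle\le(R-R')^2$. Since $(R/R')^2\le1+\rho$, the new squared distance is

$$(R'/R)^2\|Pw\|^2+\|Qw\|^2\le(R'/R)^2\big(\|Pw\|^2+(1+\rho)\|Qw\|^2\big)\le R'^2.$$

For the second claim, use the radii $R\cdot\frac{L+D-i}{L+D}$ for $i=0,\dots,L$. ∎

**Lemma 5.3 (Merging).** *Suppose that iterations $t-1$ and $t$ are noisy, and that iteration $t-1$ has radius $R$. Two shifts, each of cost at most $DR^2/2$, make the states equal after iteration $t$.*

*Proof.* Write $w=(w_x,w_u)$ in iteration $t-1$, and take $s_{t-1}=-K^\top(KK^\top)^{-1}w_u$. Then $\|s_{t-1}\|^2\le\|w_u\|^2/\rho$, and the two values of $u_{t-1}$ agree. By Cauchy–Schwarz, the two values of $x_{t-1}$ are within distance $R\sqrt{1+1/\rho}$.

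By (2), the two values of $p_t$ now agree. Before noise is added, the two values of $x_t$ are again within distance $R\sqrt{1+1/\rho}/\omega$. Let $s_t$ cancel this difference. As $1\le\omega\le1+\rho$, each cost is at most $(1+1/\rho)R^2$. ∎

**Proof of Theorem 4.1(a).** Since $\epsilon(H)\le\epsilon_{\rm loc}$, we may assume $h^*\ge2$. Apply Lemma 5.2 to the first $L=h^*-2$ noisy iterations. Apply Lemma 5.3 to iterations $t^*-1$ and $t^*$, and use no further shifts.

The two outputs then coincide. Hence the second scenario, when fed the shifted noise, produces the output of the first. Note that $\epsilon_{\rm loc}=R_0^2/(2\sigma^2\omega)$ and $L+D\ge h^*$. By data processing and Fact 3.1, the divergence is at most

$$\frac{R_0^2}{2\sigma^2\omega}\cdot\frac{L+D^3}{(L+D)^2}\le\epsilon_{\rm loc}\Big(\frac1{h^*}+\frac{D^3}{(h^*)^2}\Big).\qquad∎$$

## 6 Achieving a Memory That Survives Isolated Noise

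This section proves Theorem 4.1(b). We first show that the map $J$ may be allowed to change with time. We then build the memory and convert it into a divergence bound.

### 6.1 Achieving Time-Varying Updates via One Regularizer

**Definition 6.1 (Scheme).** Let $0<a\le1$ and $\mu_0\ge0$. An *$(a,\mu_0)$-scheme* is the process (2), started from $x_0=0$ and $p_0=0$, with a separate map $J_t$ in each iteration. The maps $\varphi_t$, $\varphi_1'$ and $J_t$ must be gradients of $C^2$ functions, with

$$0\preceq\nabla\varphi_t,\nabla\varphi_1'\preceq aI,\qquad\mu_0I\preceq\nabla J_t\preceq\tfrac12I,\qquad\sup_x\|\varphi_1(x)-\varphi_1'(x)\|\le\eta\Delta .$$

**Lemma 6.2 (Simulation).** *For every $(a,\mu_0)$-scheme and every $\gamma>0$, there is an instance with $B=-I$ and $c=0$ that has the following properties.*

- *Its losses are $\frac{1-a}\eta$-strongly convex, and $g$ is finite and $\beta\mu_0$-strongly convex.*
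- *In each scenario, with probability at least $1-\gamma/2$, its pair $(x_T,p_T)$ equals that of the scheme plus a fixed vector. This vector is the same in both scenarios.*

*Proof.* Choose $R$ so that, in each scenario, the scheme satisfies $\max_t\|u_t\|\le R$ with probability at least $1-\gamma/2$.

*One regularizer per iteration.* The map $\mathrm{id}-J_t$ is a $C^1$ diffeomorphism of $\mathbb R^m$. The map $J_t\circ(\mathrm{id}-J_t)^{-1}$ has the symmetric Jacobian $\nabla J_t(I-\nabla J_t)^{-1}\succeq\mu_0I$. So there is a convex $C^2$ function $F_t$ such that

$$J_t(u)=\nabla F_t(y)+\mu_0y\qquad\text{for }y=u-J_t(u).$$

Let $Y$ be a compact set that contains $u-J_t(u)$ for all $t\in[T]$ and $\|u\|\le R$. Let $\hat F_t$ be the supremum of the tangent planes of $F_t$ at points of $Y$. It is convex and Lipschitz, and $\nabla F_t(y)\in\partial\hat F_t(y)$ for $y\in Y$.

*Gluing.* Put $o_t=Lte_1$ for $0\le t\le T+1$, where $L$ is large. Define

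$$G(y)=\tfrac{\mu_0}2\|y\|^2+\max_{t\in[T]}\Big\{\langle o_t,y\rangle-\tfrac12\|o_t\|^2+\hat F_t(y-o_t)\Big\}.$$

On $o_t+Y$, term $t$ exceeds term $t'\ne t$ by at least $\frac12\|o_t-o_{t'}\|^2-O(1+\|o_t-o_{t'}\|)$. The implied constant does not depend on $L$. So for large $L$, term $t$ attains the maximum there, and

$$(1+\mu_0)o_t+\nabla F_t(y)+\mu_0y\in\partial G(o_t+y)\qquad(y\in Y).$$

Take $g(y)=G(\sqrt{\beta\eta}\,y)/\eta$. Its map $J$ satisfies $J(y+s)=s$ whenever $s\in\partial G(y)$. With $U_t=(2+\mu_0)o_t$ and $W_t=(1+\mu_0)o_t$, we obtain

$$J(U_t+u)=W_t+J_t(u)\qquad(\|u\|\le R).\tag{4}$$

*Steering.* Since $K$ is onto, we can choose $X_t$ with $W_t+KX_t=U_{t+1}$ for $0\le t\le T$. Start the instance from $(x_0,p_0)=(X_0,0)$. Define its losses by

$$x-\eta\nabla f_t(x)=\varphi_t(x-X_{t-1})+MX_t-K^\top(U_t-2W_t),$$

and likewise for $f_1'$. Their Hessians lie between $\frac{1-a}\eta I$ and $\frac1\eta I$, and the gradients of $f_1$ and $f_1'$ differ by at most $\Delta$.

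Give the instance and the scheme the same noise, and suppose that $\max_t\|u_t\|\le R$ in the scheme. By (2), (4) and induction, the triple $(x_t,p_t,u_t)$ of the instance equals that of the scheme plus $(X_t,W_t,U_{t+1})$. ∎

### 6.2 Achieving Memory via Ripples and Votes

The ripples rely on the following computation.

**Fact 6.3.** *Let $\xi$ be uniform on $[0,2\pi)$, and put $\Lambda(e)=\mathbf E\cos(\xi-e\sin\xi)$. Then $\Lambda$ is odd, and $\Lambda(e)\ge e/2-e^3/16$ for $e\ge0$. Moreover, for every $v\in\mathbb R$,*

$$\mathbf E\cos(v+\xi-e\sin\xi)=\Lambda(e)\cos v .$$

*Proof.* The symmetry $\xi\mapsto-\xi$ gives $\mathbf E\sin(\xi-e\sin\xi)=0$, which proves the identity. The symmetry $\xi\mapsto\pi-\xi$ gives $\mathbf E[\cos\xi\cos(e\sin\xi)]=0$. Hence $\Lambda(e)=\mathbf E[\sin\xi\,\sin(e\sin\xi)]$. This is odd in $e$, and for $e\ge0$ it is at least $e\,\mathbf E\sin^2\xi-\frac{e^3}6\mathbf E\sin^4\xi$. ∎

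**Lemma 6.4 (Memory).** *Fix thresholds $q_1,\dots,q_r\in\mathbb R$ and $\gamma\in(0,1)$. Let $a\in(0,1]$, with $a=1$ if $t^*>1$. Put*

$$\tau=\frac a{1000(2+\bar\rho)},\qquad b=\Big\lceil\frac{\ln(8rT/\gamma)}{2\tau^2}\Big\rceil,\qquad d=\sqrt{2\epsilon_{\rm loc}/h^*}.$$

*Let $\mu_0=\tau/8$ if $t^*=1$, and $\mu_0=0$ otherwise. If $m>rb$, there are an $(a,\mu_0)$-scheme and a random variable $Z$ with the following properties.*

- *$Z\sim\mathcal N(d,1)$ in the first scenario, and $Z\sim\mathcal N(0,1)$ in the second.*
- *In each scenario, with probability at least $1-\gamma/2$, one fixed function of $(x_T,p_T)$ returns all the signs $\zeta_i=\mathrm{sign}(Z-q_i)$.*

*Proof.* Schemes are invariant under orthogonal changes of coordinates. So assume that

$$K=[\,\mathrm{diag}(\kappa_1,\dots,\kappa_m)\mid0\,],\qquad\kappa_1\ge\dots\ge\kappa_m>0.$$

Then $M$ is diagonal and $Me_n=\omega e_n$. We write $x[j]$ for coordinate $j$ of $x$.

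Split the first $rb$ coordinates into *memory blocks* $I_1,\dots,I_r$ of size $b$. Coordinate $n$ belongs to none of them. The *bias* of $v\in\mathbb R^m$ on block $i$ is

$$\mathsf b_i(v)=\frac1b\sum_{j\in I_i}\cos v[j].$$

**Iterations up to $t^*$.** Let $\varphi_1\equiv\eta\Delta e_n$, $\varphi_1'\equiv0$ and $J_1(u)=u/2$. For $2\le t\le t^*$, let $\varphi_t=\mathrm{id}$ and $J_t\equiv0$. By (2), we have $p_t=0$ for $t\le t^*$, and $x_t=x_{t-1}+N_t$ for $2\le t\le t^*$. Hence

$$Z=\frac{x_{t^*}[n]}{\sigma\sqrt{h^*}}$$

has the required laws. If $t^*=T$ we are done, so assume $t^*<T$.

Choose smoothed sign functions $\chi_i:\mathbb R\to[-1,1]$ with bounded first and second derivatives. Make their transitions so narrow that, in each scenario, $\chi_i(x_{t^*}[n])=\zeta_i$ for all $i$ with probability at least $1-\gamma/4$.

**Phases.** Let $\delta_{t^*}>0$ be small; we fix it below. For $t>t^*$, let $\delta_t=\delta_{t-1}/2$ if $t$ is silent, and $\delta_t=\tau\delta_{t-1}/4$ if $t$ is noisy. For $t\ge t^*$, define the *phase vector*

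$$v_t=\begin{cases}p_t/\delta_t,&t\text{ noisy},\\ u_t/\delta_t,&t\text{ silent}.\end{cases}$$

Thus $v_{t^*}=0$, and $v_T$ is a function of $(x_T,p_T)$. Each iteration after $t^*$ has one of three types, because no two consecutive iterations from $t^*$ onward are noisy.

**Ripple: $t$ is silent and $t-1$ is noisy.** Put $\theta=100\tau\le\frac1{20}$. For each memory coordinate $j$, put

$$k_j=1+\kappa_j^2+a,\qquad\ell_j=\delta_{t-1}\,\frac{1+\kappa_j^2}{\kappa_jk_j}.$$

Let $\chi_{t,i}=\chi_i$ if $t=t^*+1$, and $\chi_{t,i}\equiv1$ otherwise. Take $J_t(u)=u/2$ and $\varphi_t=\nabla\Phi_t$, where

$$\Phi_t(x)=\frac a4\|x\|^2+\frac\theta2\sum_{i=1}^r\chi_{t,i}(x[n])\sum_{j\in I_i}k_j\ell_j^2\cos\frac{x[j]}{\ell_j}.$$

The Hessian of $\Phi_t$ is a sum of three terms. The first is $\frac a2I$. The second is diagonal, with norm at most $\theta(2+\bar\rho)/2=a/20$. The third involves derivatives of the $\chi_{t,i}$, and it tends to zero uniformly as $\delta_{t^*}\to0$. So $0\preceq\nabla\varphi_t\preceq aI$ for small $\delta_{t^*}$.

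With this $J_t$, equation (2) gives $2u_t=p_{t-1}+Kx_{t-1}+2KM^{-1}\varphi_t(x_{t-1})$. Divide by $\delta_{t-1}$, and write $\xi_j=x_{t-1}[j]/\ell_j$. For $j\in I_i$, we get

$$v_t[j]=v_{t-1}[j]+\xi_j-\theta\,\chi_{t,i}(x_{t-1}[n])\sin\xi_j.\tag{5}$$

**Wait: $t$ and $t-1$ are silent.** Take $J_t(u)=u/2$ and $\varphi_t\equiv0$. Then $x_t=0$ and $u_t=u_{t-1}/2$, so $v_t=v_{t-1}$.

**Vote: $t$ is noisy and $t-1$ is silent.** Let $\psi:\mathbb R\to[-1,1]$ be a $C^1$ function that equals the sign function outside $(-\tau,\tau)$ and satisfies $0\le\psi'\le2/\tau$. Let $\Psi$ be an antiderivative of $\psi$. Let $\mathcal R$ be the gradient of $\frac12\|v\|^2+\frac b2\sum_i\Psi(\mathsf b_i(v))$. It fixes the coordinates outside the blocks, and

$$\mathcal R(v)[j]=v[j]-\tfrac12\psi(\mathsf b_i(v))\sin v[j]\qquad(j\in I_i).\tag{6}$$

On block $i$, its Jacobian is

$$I-\tfrac12\psi(\mathsf b_i(v))\,\mathrm{diag}(\cos v)+\tfrac1{2b}\psi'(\mathsf b_i(v))\,(\sin v)(\sin v)^\top,$$

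whose eigenvalues lie in $[\frac12,\frac32+\frac1\tau]$.

Take $J_t(u)=\delta_t\mathcal R(u/\delta_{t-1})$ and $\varphi_t\equiv0$. Then $\frac\tau8I\preceq\nabla J_t\preceq\frac12I$ and $v_t=\mathcal R(v_{t-1})$. The noise $N_t$ does not enter $v_t$. This completes the description of the scheme.

**The Invariant.** We claim that the following hold with probability at least $1-\gamma/2$, for all $i$ and all $t>t^*$:

$$
\begin{aligned}
&t\text{ noisy:}&&\zeta_i\,\mathsf b_i(v_t)\ge\tfrac1{10};\\
&t\text{ silent:}&&\zeta_i\,\mathsf b_i(v_t)\ge\tau\quad\text{and}\quad\zeta_i\,\mathsf b_i\big(v_t-\tfrac{\zeta_i}2\sin v_t\big)\ge\tfrac1{10}.
\end{aligned}\tag{7}
$$

A wait clearly preserves (7). At a vote, the first silent inequality gives $\psi(\mathsf b_i(v_{t-1}))=\zeta_i$. By (6), the second silent inequality is then exactly the noisy one. It remains to consider a ripple iteration $t$.

Condition on all noise before iteration $t-1$, and on the coordinates of $N_{t-1}$ outside the blocks. This fixes the phases up to $v_{t-1}$, the signs $\zeta_i$, and $x_{t-1}[n]$. If $t=t^*+1$, assume that the $\chi_i$ return the correct signs. Otherwise, assume that (7) holds at time $t-1$.

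Under this conditioning, the $\xi_j$ are independent Gaussians with standard deviations $\sigma/\ell_j\ge\sigma\kappa_m/\delta_{t^*}$. Modulo $2\pi$, their laws tend to the uniform law in total variation as $\delta_{t^*}\to0$, uniformly in their means. Fix $\delta_{t^*}$ small enough for the Hessian bound above, and so small that replacing $\xi_j$ by a uniform variable changes the mean of any $2\pi$-periodic function into $[-1,1]$ by at most $\tau$.

For uniform $\xi_j$, the two silent quantities in (7) have the following means.

- *First quantity.* We use (5), Fact 6.3 and the bound $\Lambda(\theta)\ge49\tau$. If $t=t^*+1$, the mean is $\zeta_i\Lambda(\zeta_i\theta)=\Lambda(\theta)$. Otherwise it is $\Lambda(\theta)\,\zeta_i\mathsf b_i(v_{t-1})\ge\Lambda(\theta)/10$. In both cases, it is at least $4\tau$.

- *Second quantity.* The function $v\mapsto\zeta_i\cos(v-\frac{\zeta_i}2\sin v)$ is $\frac32$-Lipschitz. By (5), $v_t[j]$ is within $\theta$ of $v_{t-1}[j]+\xi_j$, which is uniform modulo $2\pi$. So the mean is at least $\Lambda(\frac12)-\frac32\theta\ge0.16$, which exceeds $\frac1{10}+3\tau$.

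Hence the true means exceed the bounds in (7) by at least $2\tau$. Each quantity is an average of $b$ independent terms in $[-1,1]$. By Hoeffding's inequality, it violates (7) with probability at most $e^{-2b\tau^2}$.

A union bound over the first violation gives a total failure probability of at most $\gamma/4+2rTe^{-2b\tau^2}\le\gamma/2$. When (7) holds at time $T$, we have $\zeta_i=\mathrm{sign}\,\mathsf b_i(v_T)$ for all $i$. ∎

### 6.3 Combining the Pieces

**Proof of Theorem 4.1(b).** Put $d_0=\sqrt{2\epsilon_{\rm loc}}\ge d$, and let $N\sim\mathcal N(0,1)$. Rounding toward zero on a fine grid and then truncating gives an odd step function $S$ with finitely many jumps, such that $|S(z)|\le|z|$ and

$$\mathbf E\big(S(s+N)-(s+N)\big)^2\le(\iota/3)^2\qquad\text{for all }s\in[0,d_0].$$

Let $\bar S=\max|S|$. As thresholds, take the jump points of $S$ together with $d/2$. Both $\bar S$ and the number $r$ of thresholds depend only on $\iota$ and $\epsilon_{\rm loc}$. Put

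$$\gamma=\frac\iota{6T}\min\{1,\epsilon_{\rm loc}\}\,e^{-d_0\bar S}.$$

With $a=1$, we have $rb<C\log T$ for a constant $C$ as in the theorem. Apply Lemma 6.4 and then Lemma 6.2. We obtain an instance and a function $\hat S\in[-\bar S,\bar S]$ of its output. In each scenario, $\hat S=S(Z)$ with probability at least $1-\gamma$.

Write $\mathbf E$ and $\mathbf E'$ for expectations in the two scenarios. For $s\in[0,d_0]$, Cauchy–Schwarz gives

$$\frac{\mathrm d}{\mathrm ds}\mathbf E\,S(s+N)=\mathbf E[N\,S(s+N)]\ge1-\iota/3.$$

Hence $\mathbf E\,S(Z)\ge(1-\iota/3)d$. Since $S$ is odd and $|S(z)|\le|z|$, we also have

$$\mathbf E'e^{dS(Z)}=\mathbf E'\cosh(dS(Z))\le e^{d^2/2}.$$

By the Donsker–Varadhan inequality, the two outputs satisfy

$$
\begin{aligned}
\mathsf{KL}&\ge d\,\mathbf E\hat S-\ln\mathbf E'e^{d\hat S}\\
&\ge(1-\iota/3)d^2-2\gamma d\bar S-\tfrac12d^2-\gamma e^{d\bar S}\\
&\ge(1-2\iota/3)\tfrac12d^2-2\gamma e^{d_0\bar S}.
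\end{aligned}
$$

Here $\frac12d^2=\epsilon_{\rm loc}/h^*\ge\epsilon_{\rm loc}/T$, so the last term is at most $\frac\iota3\cdot\frac12d^2$ in absolute value. Therefore $\mathsf D^z\ge\mathsf{KL}\ge(1-\iota)\epsilon_{\rm loc}/h^*$. ∎

## 7 Extension of the Lower Bound to Strongly Convex Objective Functions

When every iteration is noisy, strong convexity improves the amplification from linear to exponential [CXZ24]. Without a consecutive pair, it gives nothing in the worst case.

**Theorem 7.1 (No Amplification under Strong Convexity).** *Suppose that $H$ contains no two consecutive iterations. Let $0<\mu<1/\eta$ and $\iota\in(0,1)$. There is a constant $C$, depending only on $\iota$, $\epsilon_{\rm loc}$, $\bar\rho$ and $\eta\mu$, such that $m\ge C\log T$ gives an instance with the following properties.*

- *Every loss is $\mu$-strongly convex, and $g$ is strongly convex with modulus $\frac{\beta(1-\eta\mu)}{8000(2+\bar\rho)}$.*
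- *The two outputs satisfy*

$$\mathsf{KL}\ge(1-\iota)\epsilon_{\rm loc},\qquad\mathsf{TV}\ge\mathsf{TV}\big(\mathcal N(\sqrt{2\epsilon_{\rm loc}},1),\,\mathcal N(0,1)\big)-\iota .$$

Neither modulus depends on $T$. Up to $\iota$, both bounds match what an adversary obtains by seeing $x_1$ itself.

*Proof.* Here $t^*=h^*=1$. Repeat Section 6.3 with $a=1-\eta\mu$. Lemma 6.4 now provides an $(a,\tau/8)$-scheme, so Lemma 6.2 gives the stated moduli. The bound on $\mathsf{KL}$ is unchanged.

The event $Z>d/2$ attains the total variation distance between the two laws of $Z$. In each scenario, the output decides this event with error probability at most $\gamma\le\iota/2$. ∎

## 8 Potential Improvements

Our instances have logarithmic dimension, and they store the secret at an exponentially small scale. We show that neither feature can be removed in general.

### 8.1 Dependency on the Dimension

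**Theorem 8.1 (Low Dimension Forces Amplification).** *Let $A=I_n$, and let $H$ be the set of odd iterations. There is a constant $C_0$, depending only on $\rho=\beta\eta$, such that the two outputs of every instance satisfy*

$$\mathsf{TV}\le C_0^{\,n}\,(1+\sqrt{\epsilon_{\rm loc}})\,T^{-1/4}.$$

So for small $\iota$, the conclusion of Theorem 7.1 requires $n=\Omega(\log T)$ in this setting.

*Proof.* The argument combines Lemma 5.2 with a Doeblin minorization. Rescale so that $\sigma=1$, and let $O(\cdot)$ hide constants that depend only on $\rho$. We may assume that $T$ exceeds such a constant. Put $L=\lceil\sqrt T\rceil$ and $\kappa=\sqrt\rho$.

Fix an event about the output. For even $t\ge2$, let $F_t(z)$ be its probability given $z_t=z$. Define

$$\mathrm{osc}_t=\sup\big\{|F_t(z)-F_t(z')|:\|z-z'\|\le L^{-1/2}\big\}.$$

**Distant States.** For $t+2L\le T$ and $R=\|z-z'\|$, we claim that

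$$|F_t(z)-F_t(z')|\le\mathrm{osc}_{t+2L}+DR\,L^{-1/2}.\tag{8}$$

This is trivial if $DR\ge\sqrt L$. Otherwise, Lemma 5.2 brings the two runs within distance $DR/L\le L^{-1/2}$ by time $t+2L$. By Fact 3.1 and Pinsker's inequality, the shifts change probabilities by at most $R/(2\sqrt L)$. This proves (8).

**Nearby States.** Let $\|z-z'\|\le L^{-1/2}$ and $t+2L+2\le T$. In the first run, iteration $t+1$ produces a deterministic $p$ and a Gaussian $X\sim\mathcal N(\bar x,I)$. The second run has $p'$ and $\bar x'$, each within distance $L^{-1/2}$ of its counterpart.

By (2), the silent iteration $t+2$ gives $(1+\rho)u_{t+2}=\Gamma_p(X)$, where

$$\Gamma_p(x)=\kappa\,\varphi_{t+2}(x)+\big(J+\rho(\mathrm{id}-J)\big)(p+\kappa x).$$

This map is strongly monotone with constant $c_1=\kappa\min\{1,\rho\}$, and Lipschitz with constant $c_2=\kappa(2+\rho)$. So it is a bi-Lipschitz bijection. By change of variables, the density of $\Gamma_p(X)$ is almost everywhere at least $(c_1/c_2)^n$ times that of $\mathcal N(\Gamma_p(\bar x),c_1^2I)$.

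The same holds in the second run, and the two centers are $O(L^{-1/2})$ apart. Hence we can couple $X$ and $X'$ so that $u_{t+2}=u_{t+2}'$ with probability at least $q=\frac12(c_1/c_2)^n$. On this event,

$$c_1\|X-X'\|\le\|\Gamma_p(X)-\Gamma_p(X')\|=\|\Gamma_{p'}(X')-\Gamma_p(X')\|=O(L^{-1/2}).$$

Moreover, the two values of $p_{t+3}$ agree. By Lemma 5.1, the means of the Gaussian $x_{t+3}$ are $O(L^{-1/2})$ apart. So the two values of $F_{t+2}$ differ by $O(L^{-1/2})$.

Off this event, we use (8). Under any coupling, $\mathbf E\|z_{t+2}-z_{t+2}'\|=O(\sqrt n)$. Therefore

$$\mathrm{osc}_t\le(1-q)\,\mathrm{osc}_{t+2L+2}+O\big(\sqrt{n/L}\big).$$

**Conclusion.** Starting from $t=2L+2$, this recursion can be applied at least $\sqrt T/3$ times. It gives

$$\mathrm{osc}_{2L+2}\le e^{-q\sqrt T/3}+O\big(q^{-1}\sqrt{n/L}\big)=O\big(q^{-1}\sqrt n\,T^{-1/4}\big).$$

If the two scenarios share $N_1$, their states at time 2 are within distance $R_0=O(\sqrt{\epsilon_{\rm loc}})$. One more application of (8) finishes the proof. ∎

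### 8.2 Dependency on the Precision

**Theorem 8.2 (Small Output Noise Restores Amplification).** *Suppose that the algorithm releases $z_T$ plus independent noise $\mathcal N(0,\sigma_0^2I)$. For every instance and every $H$, the two releases satisfy*

$$\mathsf D^z\le\frac{4\epsilon_{\rm loc}}{|H|}+\frac{\eta^2\Delta^2}{2\sigma_0^2}\,e^{-|H|/(D+1)}.$$

*Proof.* Let $h=|H|$ and $L=\lceil h/2\rceil$. By Lemma 5.2, the first $L$ noisy iterations reduce the radius to $DR_0/(L+D)$. In each remaining noisy iteration, multiply the radius by $D/(D+1)$.

Every step lowers the radius by at most $R_0/(L+D)$, so the total cost is at most $4R_0^2/h$. The final distance is at most

$$R_0\Big(\frac D{D+1}\Big)^{\lfloor h/2\rfloor+1}\le\eta\Delta\,e^{-h/(2(D+1))}.$$

Cancel it by shifting the output noise, and apply Fact 3.1. ∎

## 9 Conclusion

Gradient ADMM matches the amplification of SGD up to its last two consecutive noisy iterations. In the worst case, it gains nothing afterwards. Hence the guarantee of [CXZ24] extends to an honest majority of users and no further. An implementation that cannot trust its users has two remedies: it can ensure that the last two iterations are noisy (Theorem 4.1(a)), or it can perturb the output slightly (Theorem 8.2).

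Our general lower bound uses a tailored regularizer. We leave open whether, for $\frac1\eta$-smooth losses, it also holds in logarithmic dimension with a standard regularizer such as the elastic net.
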